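# NON-ANTICIPATING STRONG APPROXIMATION OF EMPIRICAL PROCESSES: THE EXACT WORST-CASE EXPONENT OF A VAPNIK–ČERVONENKIS CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr S$ be a countable, nontrivial Vapnik–Červonenkis class whose combinatorial discrepancy has growth exponent $a$. We approximate the centered counts of an independent sample with law $P$, uniformly over $\mathscr S$, by a sum of independent Brownian bridges. The $n$th bridge must be computed from the first $n$ observations and a random seed. For every $P$ this can be done with almost sure error at most $n^{\beta+o(1)}$, where
$$\beta=\max\{a,\ (1+4a)/10\},$$
and for some $P$ no smaller exponent is possible. For the empirical distribution function of a continuous law on $\mathbb R^d$, the optimal exponent is $1/10$ in every dimension. For Euclidean balls and $d\ge2$, the normalized rate $n^{-1/(2d)+o(1)}$ is attained for every law. The upper bound comes from a non-anticipating coupling for sums of bounded random vectors in high dimension.

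*AMS 2020 subject classifications.* Primary 60F17; secondary 60F15, 11K38.

*Key words and phrases.* Causal coupling, discrepancy, empirical process, Kiefer process, strong invariance principle, Vapnik–Červonenkis class.

## 1. Introduction.

*Definitions and notation.* Let $x_1,x_2,\dots$ be independent observations with law $P$ on a measurable space. Let $U$ be a uniform random variable independent of them.

Throughout, $\mathscr S$ is a countable Vapnik–Červonenkis (VČ) class of measurable sets. It is assumed nontrivial, meaning that it contains a set other than the empty set and the whole space. Geometric classes are taken with rational parameters.

A *bridge* is a centered Gaussian process with covariance $P(S\cap S')-P(S)P(S')$. A *coupling* is a sequence $(B_i)$ of independent bridges defined together with the sample. Its error and its exponent are
$$D_n=\sup_{S\in\mathscr S}\Big|\sum_{i\le n}\big(\mathbb 1_S(x_i)-P(S)-B_i(S)\big)\Big|,\qquad \mathbf e=\limsup_{n\to\infty}\frac{\log(1+D_n)}{\log n}.$$
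Thus $D_n/\sqrt n$ is the error in the strong Kiefer invariance principle.

**DEFINITION 1.** A sequence $(Y_i)$ is *non-anticipating* with respect to $(x_i)$ if each $Y_i$ is a measurable function of $(U,x_1,\dots,x_i)$.

The seed $U$ supplies countably many independent seeds, so non-anticipating constructions can be composed.

**DEFINITION 2.** The *discrepancy exponent* of $\mathscr S$ is
$$a=\limsup_{m\to\infty}\frac{\log \operatorname{disc}(m)}{\log m},\qquad \operatorname{disc}(m)=\max_{|F|\le m}\ \min_{\chi\in\{-1,1\}^F}\ \max_{S\in\mathscr S}\Big|\sum_{x\in F\cap S}\chi(x)\Big|.$$

If $\mathscr S$ has $O(m^v)$ traces on $m$ points, with $v\ge1$, then $a\le \frac12-\frac1{2v}$ [Matoušek, Welzl and Wernisch (1993)]. In particular, $a<\frac12$. The quadrants of $\mathbb R^d$ have $a=0$, while balls and half spaces have $a=\frac12-\frac1{2d}$ [see Matoušek (1999)].

*Earlier work.*

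1.1. *Distribution functions.* For $d=1$, Kiefer (1972) obtained the exponent $1/3$ by Skorohod embedding. Komlós, Major and Tusnády (1975), abbreviated KMT below, reached $D_n=O(\log^2n)$. Their scheme fixes the Gaussian variables at large time scales first, so it anticipates. For arbitrary laws on $\mathbb R^d$, Csörgő and Horváth (1988) obtained the exponent $\frac12-\frac1{4d}$.

1.2. *Sets with small boundaries.* Let $P$ be uniform on $[0,1]^d$, $d\ge2$. Suppose that $\mathscr S$ satisfies the *uniform Minkowski condition*: the $\varepsilon$-neighborhood of $\partial S$ has measure $O(\varepsilon)$, uniformly in $S$. For a fixed sample size, Massart (1989) proved the normalized rate $n^{-1/(2d)}$ up to logarithms. Beck (1985) had shown, by methods of discrepancy theory, that this power cannot be improved for balls. For Kiefer approximations Massart's rate is $n^{-1/(2d+2)}$ up to logarithms, and the construction reads the sample in blocks of length about $n^{d/(d+1)}$. The fixed-size result was developed further by Rio (1994), Koltchinskii (1994) and Cattaneo and Yu (2024).

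1.3. *General classes.* For VČ classes and arbitrary $P$, exponents below $1/2$ were obtained by Dudley and Philipp (1983) and by Berthet and Mason (2006), without matching lower bounds.

1.4. *Causal transport.* In optimal transport, the couplings of Definition 1 are called causal [Lassalle (2018)]. Bartl, Beiglböck, Pammer, Schrott and Zhang (2025) prove Donsker's theorem in a related distance, which allows a small amount of anticipation.

*Statement of results.* Put
$$\beta(a)=\max\Big\{a,\frac{1+4a}{10}\Big\}.$$

**THEOREM 1 (Approximation).** *For every law $P$ there is a non-anticipating coupling with $\mathbf e\le\beta(a)$ almost surely.*

**THEOREM 2 (Optimality).**

(i) *If $P(S)\notin\{0,\frac12,1\}$ for some $S\in\mathscr S$, then every non-anticipating coupling has $\mathbf e\ge 1/10$ almost surely.*

(ii) *There is a discrete law $P$ for which every non-anticipating coupling has $\mathbf e\ge\beta(a)$ almost surely. If $a>0$, then for the same $P$ every coupling, anticipating or not, has $\mathbf e\ge a$ almost surely.*

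**COROLLARY 1.** *For the quadrants of $\mathbb R^d$, $d\ge1$, and any $P$, some non-anticipating coupling has $D_n\le n^{1/10+o(1)}$ almost surely. The exponent is optimal among non-anticipating couplings whenever the distribution function of $P$ takes a value outside $\{0,\frac12,1\}$.*

**COROLLARY 2.** *Let $d\ge2$. Some non-anticipating coupling has $D_n/\sqrt n\le n^{-1/(2d)+o(1)}$ almost surely in each of the following cases:*

(i) *$\mathscr S$ is the class of balls or of half spaces of $\mathbb R^d$, and $P$ is arbitrary;*

(ii) *$P$ is uniform on $[0,1]^d$, and the VČ class $\mathscr S$ satisfies the uniform Minkowski condition.*

COMMENTS. The critical value is $a=1/6$. For $a\ge1/6$, the two theorems also identify the worst-case exponent among all couplings, and anticipation does not improve it. For half lines, by contrast, anticipation reduces the error from $n^{1/10+o(1)}$ to $O(\log^2n)$.

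Corollary 2(ii) brings Massart's Kiefer exponent for VČ classes down to his fixed-size exponent. Classes with $0<a<1/6$ exist; Section 4 gives one with $\beta(a)=7/50$. We do not determine the factors $n^{o(1)}$.

Both theorems follow from finite-dimensional results. For $1\le m\le n$, let
$$\sigma(n,m)=\min\{n^{1/10},(n/m)^{1/6}\}.$$

**THEOREM 3 (Bounded vectors).** *Let $0<\varepsilon<1/10$ and $K\ge1$, and let $n\ge n_0(\varepsilon,K)$ be a power of $2$. Let $v_1,\dots,v_n$ be i.i.d. centered vectors in $\mathbb R^q$, $q\le n^K$, with $|v_i|\le1$ and covariance $\Gamma$. There are non-anticipating i.i.d. $N(0,\Gamma)$ vectors $Y_1,\dots,Y_n$ with the following property. For every set $\mathscr U$ of at most $n^K$ vectors, with probability at least $1-n^{-\varepsilon/5}$,*
$$\max_{k\le n}\Big|\Big\langle u,\sum_{i\le k}(v_i-Y_i)\Big\rangle\Big|\le n^{2\varepsilon}\sigma(n,m)\big(|u|^2+m\langle u,\Gamma u\rangle\big)^{1/2}$$
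*for all $u\in\mathscr U$ and $1\le m\le n$.*

The next theorem, with $p=1/m$ and $m\ge3$, shows that both powers in $\sigma(n,m)$ are sharp. For $z\in\mathbb R^m$ write $|z|_m^2=m^{-1}\sum_jz_j^2$.

**THEOREM 4 (Multinomial counts).** *Fix $\varepsilon>0$ and $p_0<1/2$. Let $A_1,\dots,A_m$ be disjoint sets with the same probability $p\le p_0$. Given a non-anticipating coupling indexed by these sets, let $Z_k\in\mathbb R^m$ have coordinates $\sum_{i\le k}(\mathbb 1_{A_j}(x_i)-p-B_i(A_j))$. If*
$$1\le s\le n^{-\varepsilon}\min\{(nmp)^{1/10},(np)^{1/6}\},$$
*then $\Pr(\max_{k\le n}|Z_k|_m\le s)\le\delta_n$, where $\delta_n\to0$ depends only on $\varepsilon$ and $p_0$.*

Section 2 contains three lemmas. Theorem 3 is proved in Section 3, Theorem 1 and the corollaries in Section 4, and Theorems 4 and 2 in Section 5.

## 2. Correction of laws and matching of moments.

The *distance* between two laws always means the largest difference of the probabilities they give to an event.

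The first lemma allows us to produce variables whose law is only approximately right. An inequality of this kind, uniform in $n$ and stated in terms of relative entropy, is due to Beiglböck and Zona (2025).

**LEMMA 1.** *Let $\gamma$ be a law on $\mathbb R^q$. Suppose that the law of $\tilde Y=(\tilde Y_1,\dots,\tilde Y_n)$ is within $\delta>0$ of $\gamma^{\otimes n}$. Then there is $Y$ with law $\gamma^{\otimes n}$, non-anticipating with respect to $\tilde Y$, such that $\Pr(Y\ne\tilde Y)\le2\sqrt\delta$.*

PROOF. Let $\Lambda_k$ be the density of $(\tilde Y_1,\dots,\tilde Y_k)$ with respect to $\gamma^{\otimes k}$, taken infinite on the singular part. With $\eta=\sqrt\delta$, put
$$\alpha_k=\frac{\Lambda_k}{1+\eta}\,\mathbb 1\Big\{\max_{i\le k}\Lambda_i\le1+\eta\Big\}\le1,\qquad \bar\alpha_k=\int\alpha_k\,\gamma(dy_k).$$
Toss one coin with success probability $1/(1+\eta)$. Say that we *copy at time $k$* if the toss succeeds and $\max_{i\le k}\Lambda_i(\tilde Y)\le1+\eta$. In that case set $Y_k=\tilde Y_k$. Otherwise draw $Y_k$ with $\gamma$-density $(1-\alpha_k)/(1-\bar\alpha_k)$, evaluated at the past values $Y_1,\dots,Y_{k-1}$.

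On the event of copying at time $k$, the vector $(Y_1,\dots,Y_k)$ has density $\alpha_k$. Suppose that $(Y_1,\dots,Y_{k-1})$ has law $\gamma^{\otimes(k-1)}$. On the complementary event it then has density $1-\bar\alpha_k$, so $(Y_1,\dots,Y_k)$ has density $1-\alpha_k$ there. By induction, $Y$ has the required law.

Let $E=\{\max_i\Lambda_i>1+\eta\}$. Decomposing at the first crossing gives $\Pr(\tilde Y\in E)\ge(1+\eta)\gamma^{\otimes n}(E)$. Hence $\Pr(\tilde Y\in E)\le(1+\eta)\delta/\eta$, and copying fails with probability at most $\eta+\delta/\eta$. □

Define the heat polynomials $p_j$ by
$$e^{\rho t+\kappa t^2/2}=\sum_jp_j(\rho,\kappa)\,t^j/j!.$$
For $\kappa\ge0$ they are the moments of $N(\rho,\kappa)$. We shall also use negative values of $\kappa$.

**LEMMA 2.** *For each integer $r\ge3$ there is a finitely supported random vector $(\rho,\kappa,\kappa')$ in $\mathbb R^3$ such that $E\kappa=E\kappa'=1/2$ and*
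$$Ep_j(\rho,\kappa)=1,\qquad Ep_j(0,\kappa')=E\rho^j\qquad(2\le j\le r).$$

PROOF. The polynomials
$$1,\quad\rho,\quad\rho^2,\quad\kappa,\quad\kappa',\quad p_j(\rho,\kappa),\quad\rho^j-p_j(0,\kappa')\qquad(3\le j\le r)$$
are linearly independent. Let $\mathscr L$ be the linear functional on their span with respective values $1,0,\frac12,\frac12,\frac12,1,0$. We need $\mathscr L$ to be a convex combination of point evaluations. By separation in finite dimension, it suffices to show that $\mathscr Lf>0$ for every nonzero $f\ge0$ in the span.

Give $\rho$ weight 1 and $\kappa,\kappa'$ weight 2. By scaling, the part of $f$ of highest weight $j$ is nonnegative. If $j\ge3$, this part has the form
$$\alpha p_j(\rho,\kappa)+\alpha'\big(\rho^j-p_j(0,\kappa')\big).$$
For odd $j$ it is odd in $\rho$, so it vanishes. For even $j$, evaluation at $(0,0,1)$ and $(1,0,0)$ gives $\alpha\ge-\alpha'\ge0$. The Hermite polynomial $p_j(\cdot,-1)$ is negative at some $\rho$, and evaluation at $(\rho,-1,0)$ forces $\alpha=\alpha'=0$.

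So $f$ has weight at most 2. Being nonnegative, it cannot involve $\kappa$ or $\kappa'$. Then $\mathscr Lf$ is its integral against $N(0,\frac12)$, which is positive. □

**LEMMA 3.** *Let $\tau$ and $(\rho,\kappa)$ be bounded and satisfy $E\tau^j=Ep_j(\rho,\kappa)$ for $2\le j\le r$. Let $v$ be a centered vector independent of them, with $|v|\le1$. If $\Sigma\succeq\frac12\ell^2I$ and $\ell$ is large enough, then the mixtures*
$$E\,N(\tau v,\Sigma)\qquad\text{and}\qquad E\,N(\rho v,\Sigma+\kappa vv^T)$$
*are within $C\ell^{-r-1}$ of each other. The constant $C$ and the threshold for $\ell$ depend only on $r$ and the bounds on $\tau,\rho,\kappa$.*

PROOF. The density of $N(\rho h,1+\kappa h^2)$ is a smooth function of $h$ near $0$, with values in $L^1(\mathbb R)$. Its Taylor coefficients can be read off its Fourier transform.

Let $\phi$ be the density of $N(0,\Sigma)$. For fixed $v$, a linear change of variables reduces $N(\rho v,\Sigma+\kappa vv^T)$ to this one-dimensional family, with $h=|\Sigma^{-1/2}v|\le\sqrt2/\ell$. Its density is therefore
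$$\sum_{j\le r}p_j(\rho,\kappa)(-\partial_v)^j\phi/j!+O(\ell^{-r-1})\quad\text{in }L^1.$$
Apply this also with $(\tau,0)$, and average. The terms with $j\ne1$ agree. Those with $j=1$ vanish because $Ev=0$. □

*Plan of the construction.* The following description is informal. We keep the approximation error in a hidden variable which, given the output so far, is Gaussian with variance about $\sigma^2$. Lemmas 2 and 3 replace an observation, in two rounds, by random changes of this variance.

In dimension one, the variance then performs a random walk, and its excess must be released within time $\sigma^4$. The release changes the standard deviation of the Gaussian output by about $\sigma^{-2}$. Normalizing the output creates a second error, which reaches size $\sigma$ at time $\sigma^6$. We return that error to the output as a drift of size $\sigma^{-5}$. Such a drift cannot be detected before time $\sigma^{10}$, so Lemma 1 removes it.

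For $m$ directions of variance $1/m$, the first two times are multiplied by $m$, while the detection time is unchanged. This explains $\sigma(n,m)$.

The Gaussian conditional law is maintained as in the Kalman filter. Gaussian increments with random covariances are compared through matrix square roots, as in Eldan, Mikulincer and Zhai (2020).

## 3. A non-anticipating coupling for bounded vectors.

We prove Theorem 3. Write $n=2^J$ and $\ell=n^\varepsilon$, and fix an integer $r\ge5/\varepsilon$. Constants depend only on $\varepsilon$ and $K$, and $n$ is assumed large. The letter $L$ denotes a quantity of the form $C(\log n)^C$, which may change from line to line. Matrix norms are operator norms.

*Spectral bands.* For $0\le j<J$, let $\Pi_j$ be the spectral projection of $\Gamma$ for the interval $(2^{-j-1},2^{-j}]$. Its rank is at most $2^{j+1}$, since $\operatorname{tr}\Gamma\le1$. Let $\Pi_J$ be the projection for $[0,2^{-J}]$. Write $M^{ij}=\Pi_iM\Pi_j$ and
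$$\sigma_j=\sigma(n,2^j),\qquad T_j=\lceil2^j\sigma_j^6\rceil,\qquad |u|_*^2=\sum_j\sigma_j^2|\Pi_ju|^2,\qquad A=(\Gamma/2)^{1/2}.$$
The numbers $\sigma_j\ge1$ are nonincreasing in $j$. We only invert $A$ on bands $i<J$, where $\|A^{-2}\Pi_i\|\le4\cdot2^i$.

Call $j$ *low* if $2^j\le n^{2/5}$, and *high* otherwise. Thus $\sigma_j=n^{1/10}$ for low $j$, and $T_j=n$ for high $j$. Let $\Pi$ be the sum of the low projections, and put $\Pi'=I-\Pi$.

**LEMMA 4 (Square roots).** *Let $R$ be symmetric with $R^{JJ}=0$. Suppose that $\tilde R=A^{-1}\Pi R\Pi A^{-1}$ has norm at most $1/2$. Then there is a matrix $G$, depending measurably on $R$, such that*
$$(A+G)(A+G)^T=A^2+R+\Pi'GG^T\Pi',\tag{3.1}$$
$$(GG^T)^{jj}\preceq C\sum_{i\le j,\ i<J}2^iR^{ji}R^{ij}\qquad(0\le j\le J).\tag{3.2}$$

PROOF. On the range of $\Pi$, take the block Cholesky factorization $I+\tilde R=FF^T$. Here $F$ is block lower triangular, with symmetric positive definite diagonal blocks. The matrix $F$, its leading submatrices $F^{<j,<j}$, and their inverses have norm at most $\sqrt2$. Moreover,
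$$F^{j,<j}=\tilde R^{j,<j}(F^{<j,<j})^{-T},\qquad (F^{jj})^2-I=\tilde R^{jj}-F^{j,<j}(F^{j,<j})^T.$$
For $u$ in a low band $j$, positivity gives $|(F^{jj}-I)u|\le|((F^{jj})^2-I)u|$. Hence
$$|(F-I)^Tu|^2\le C\sum_{i\le j}|\tilde R^{ij}u|^2.\tag{3.3}$$

Set
$$\Pi G\Pi=A(F-I),\qquad\Pi G\Pi'=0,\qquad\Pi'G\Pi=\Pi'R\Pi A^{-1}F^{-T}.$$
Among the high bands, set $G^{ji}=R^{ji}A^{-1}$ for $i<j$, and $G^{jj}=\frac12R^{jj}A^{-1}$ for $j<J$. All other blocks are zero.

Block multiplication gives (3.1). For low $j$, (3.2) follows from (3.3) applied to $Au$. For high $j$ it follows from the definition and $\|F^{-1}\|\le\sqrt2$. □

*The covariance process.* Fix $\tau$ and $(\rho,\kappa)$ as in Lemma 3, with $E\kappa=1/2$. Under a reference law $\mathbb Q$, let
$$\omega_k=(\rho_k,\kappa_k,v_k',g_k),\qquad k\le n,$$
be i.i.d. The pair $(\rho_k,\kappa_k)$ is a copy of $(\rho,\kappa)$, the vector $v_k'$ is a copy of $v_1$, and $g_k$ is standard normal in $\mathbb R^q$. These three components are independent. We call $(\rho_k,\kappa_k,v_k')_{k\le n}$ the *environment*.

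The matrices $M_k=\kappa_kv_k'v_k'^T-A^2$ are centered and bounded, and $EM_k^2\preceq C\Gamma$. Therefore
$$\|E\,M_k^{ji}M_k^{ij}\|\le C2^{-j}\qquad\text{for all }i,j.\tag{3.4}$$
For $i\le j$ put
$$\lambda_{ij}=\lambda_{ji}=\frac{2^{-i}}{\ell\sigma_i^2\sigma_j^2},$$
except that $\lambda_{JJ}=0$. Starting from $\Delta_0=0$, define
$$R_k^{ij}=\lambda_{ij}\Delta_{k-1}^{ij},\qquad\Delta_k=\Delta_{k-1}+M_k-R_k.$$

**LEMMA 5.** *With $\mathbb Q$-probability at least $1-n^{-5}$,*
$$\|\Delta_k^{ij}\|\le L\sqrt\ell\,\sigma_i\sigma_j\qquad\text{for all }i,j\text{ and }k\le n,\tag{3.5}$$
*and*
$$2^i\Big\|\sum_{k\in\mathcal I}R_k^{ji}R_k^{ij}\Big\|\le L(1+\sigma_j^2/\ell)\tag{3.6}$$
*for all $i\le j$ with $i<J$ and all intervals $\mathcal I\subset[1,n]$ of at most $T_j$ integers.*

PROOF. We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.6]. If $\Xi_t$ are independent centered $q_1\times q_2$ matrices of norm at most $b$, then
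$$\Pr\Big(\Big\|\sum\Xi_t\Big\|\ge y\Big)\le(q_1+q_2)\exp\Big(-\frac{y^2}{2V+2by/3}\Big),$$
where $V$ is the larger of $\|\sum E\,\Xi_t\Xi_t^T\|$ and $\|\sum E\,\Xi_t^T\Xi_t\|$. Our dimensions and the number of events are polynomial in $n$. So, with the required probability, every sum below has squared norm at most $L(V+b^2)$.

Fix $i\le j$ and write $\lambda=\lambda_{ij}$. We have $\Delta_k^{ji}=\sum_{t\le k}(1-\lambda)^{k-t}M_t^{ji}$. By (3.4),
$$V\le C2^{-i}\min(n,1/\lambda)\le C\ell\sigma_i^2\sigma_j^2.$$
This proves (3.5).

Now place the matrices $R_k^{ji}$, $k\in\mathcal I$, side by side. The result is $\sum_t\theta_t^T\otimes M_t^{ji}$, where $\theta_t\in\mathbb R^{\mathcal I}$ has entries $\lambda(1-\lambda)^{k-1-t}\mathbb 1_{k>t}$. We have
$$|\theta_t|^2\le\lambda,\qquad\sum_t|\theta_t|^2\le\lambda T_j,\qquad\Big\|\sum_t\theta_t\theta_t^T\Big\|\le1.$$
The last bound holds because the array of entries is nonnegative, with row and column sums at most 1. By (3.4), the left side of (3.6) is at most
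$$L2^i\big(2^{-j}\lambda T_j+2^{-i}+\lambda\big)\le L\Big(\frac{\sigma_j^4}{\ell\sigma_i^2}+1\Big).$$
Since $\sigma_i\ge\sigma_j$, the lemma follows. □

Let $\mathscr A_k$ be the event that (3.5) and (3.6) hold up to time $k$. It depends only on the environment up to that time. On $\mathscr A_{k-1}$, for low $i\le j$,
$$\|\tilde R_k^{ij}\|\le L\,2^{(j-i)/2}\ell^{-1/2}n^{-1/5}\le L\ell^{-1/2}.$$
There are at most $(J+1)^2$ blocks, so Lemma 4 applies to $R_k$. Let $G_k$ be the resulting matrix, and set $G_k=0$ outside $\mathscr A_{k-1}$.

Define
$$\Sigma_0=\ell^2\sum_j\sigma_j^2\Pi_j,\qquad\Sigma_k=\Sigma_0+\Delta_k-\sum_{t\le k}\Pi'G_tG_t^T\Pi'\quad\text{on }\mathscr A_k,$$
and put $\Sigma_k=\Sigma_0$ outside $\mathscr A_k$.

The last sum is positive semidefinite. Its $j$th diagonal block has norm at most $L\sigma_j^2$, by (3.2), (3.6) and the equality $T_j=n$ for high $j$. Its $(i,j)$ block therefore has norm at most $L\sigma_i\sigma_j$. Together with (3.5), this gives
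$$\tfrac12\Sigma_0\preceq\Sigma_k\preceq2\Sigma_0.\tag{3.7}$$
By (3.1), on $\mathscr A_k$ we also have the exact identity
$$\Sigma_k+(A+G_k)(A+G_k)^T=\Sigma_{k-1}+\kappa_kv_k'v_k'^T.\tag{3.8}$$

**LEMMA 6 (One round).** *Let $X_1,\dots,X_n$ be i.i.d. copies of $\tau v_1$, with $\tau$ independent of $v_1$. There is a sequence $(W_k,\tilde g_k)_{k\le n}$, non-anticipating with respect to $(X_k)$, with the following two properties.*

(a) *Its law is within $L\ell^{-1/2}$ of the $\mathbb Q$-law of $(\rho_kv_k',g_k)_{k\le n}$.*

(b) *For every set $\mathscr U$ of at most $n^K$ vectors, with probability at least $1-1/n$,*
$$\max_{k\le n}\Big|\Big\langle u,\sum_{t\le k}(X_t-W_t-A\tilde g_t)\Big\rangle\Big|\le L\ell|u|_*\qquad(u\in\mathscr U).$$

PROOF. *The hidden variable.* Let $\nu_k$ be the law of $(\omega_1,\dots,\omega_k,H)$ when the $\omega_t$ follow $\mathbb Q$ and $H$ has conditional law $N(0,\Sigma_k)$. Put
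$$y_k=\rho_kv_k'+(A+G_k)g_k.$$

Under $\nu_k$, condition on $\omega_{<k}$ and on $(\rho_k,\kappa_k,v_k')$. On $\mathscr A_k$, (3.8) shows that $H+y_k$ has law $N(\rho_kv_k',\Sigma_{k-1}+\kappa_kv_k'v_k'^T)$. By (3.7) and Lemmas 3 and 5, the following two laws are therefore within $Cn^{-5}$:

- the law of $(\omega_{<k},H+y_k)$ under $\nu_k$;
- the law of $(\omega_{<k},H+X)$, where $(\omega_{<k},H)$ follows $\nu_{k-1}$ and $X$ is an independent copy of $X_1$.

We now construct the output. Draw $H_0$ from $N(0,\Sigma_0)$. On receiving $X_k$, draw $\omega_k$ from its conditional law under $\nu_k$, given $\omega_{<k}$ and given that $H+y_k$ takes the value $H_{k-1}+X_k$. Set
$$H_k=H_{k-1}+X_k-y_k.$$
This rule is non-anticipating, so $X_k$ is independent of $(\omega_{<k},H_{k-1})$. Applying a common kernel does not increase the distance between laws. By induction, the law of $(\omega_{\le k},H_k)$ is within $Ckn^{-5}$ of $\nu_k$.

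*The drift.* Let $\Theta=\sum_{j\text{ low}}T_j^{-1}\Pi_j$ and $\mu_0=0$. Define
$$\mu_k=(I-\Theta)\mu_{k-1}+G_kg_k,\qquad\tilde g_k=g_k+A^{-1}\Theta\mu_{k-1},\qquad W_k=\rho_kv_k'.$$
Then
$$\sum_{t\le k}(X_t-W_t-A\tilde g_t)=H_k-H_0+\mu_k.\tag{3.9}$$

Work under $\mathbb Q$, conditionally on an environment in $\mathscr A_n$. The matrices $G_t$ are then fixed, and $\mu_k$ is centered Gaussian. We claim that
$$\|\operatorname{Cov}(\Pi_j\mu_k)\|\le L(1+\sigma_j^2/\ell).\tag{3.10}$$
For high $j$, this is immediate from (3.2) and (3.6). For low $j$, the covariance is
$$\sum_{t\le k}(1-1/T_j)^{2(k-t)}(G_tG_t^T)^{jj}.$$
Split time into intervals of length $T_j$, apply the same two bounds on each, and sum a geometric series. This proves (3.10).

It follows that $\operatorname{Var}\langle u,\mu_k\rangle\le L|u|_*^2$. Under $\nu_k$, (3.7) bounds the conditional variance of $\langle u,H\rangle$ by $2\ell^2|u|_*^2$. Use Gaussian tails and a union bound over $\mathscr U$, transfer the result to the actual law, and sum over $k$. With (3.9), this gives (b).

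For (a), keep the same conditioning. Each $\tilde g_k$ is $g_k$ plus a function of $g_{<k}$, and $g_{<k}$ can be recovered from $\tilde g_{<k}$. By the chain rule, the relative entropy of $(\tilde g_k)$ with respect to the standard Gaussian law is
$$\frac12\sum_kE|A^{-1}\Theta\mu_{k-1}|^2\le Ln\sum_{j\text{ low}}2^j\,T_j^{-2}\,2^j\,\frac{\sigma_j^2}\ell\le\frac L\ell\sum_{j\text{ low}}\frac n{\sigma_j^{10}}\le\frac L\ell.$$
Here we used (3.10), the rank bound on $\Pi_j$, and $\sigma_j^2\ge\ell$ for low $j$. Pinsker's inequality now proves (a), since removing the conditioning and returning to the actual law cost only $Cn^{-4}$. □

*End of the proof of Theorem 3.* Take $(\rho,\kappa,\kappa')$ from Lemma 2. Apply Lemma 6 to $(v_k)$, with $\tau=1$ and the pair $(\rho,\kappa)$. This produces $(W_k,\tilde g_k)$.

Using a fresh seed, feed $(W_k)$ to the rule of Lemma 6 for $\tau=\rho$ and the pair $(0,\kappa')$. The output is $(0,\tilde g_k')$.

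Suppose for a moment that $(W_k,\tilde g_k)$ had exactly its reference law. Then Lemma 6 would apply to the second round, and that round would be independent of $(\tilde g_k)$. By (a), this supposition changes every probability by at most $L\ell^{-1/2}$.

Consequently the sequence $\tilde Y_k=A(\tilde g_k+\tilde g_k')$ has law within $L\ell^{-1/2}$ of $N(0,\Gamma)^{\otimes n}$. Also, outside an event of probability $L\ell^{-1/2}$,
$$\max_{k\le n}\Big|\Big\langle u,\sum_{t\le k}(v_t-\tilde Y_t)\Big\rangle\Big|\le L\ell|u|_*\qquad(u\in\mathscr U).$$
Lemma 1 replaces $\tilde Y$ by an exactly Gaussian sequence $Y$. The total exceptional probability is at most $L\ell^{-1/4}\le n^{-\varepsilon/5}$.

Finally, $\sigma_j^2\le\sigma(n,m)^2\max(1,m2^{-j})$. Since $m\le2^J$, this gives
$$|u|_*^2\le\sigma(n,m)^2\big(|u|^2+2m\langle u,\Gamma u\rangle\big).$$
The theorem follows. □

## 4. Non-anticipating approximation of empirical processes.

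Let $d_k$ be the largest value of $|\det(\mathbb 1_{S_i}(z_j))_{i,j\le k}|^{1/k}$ over sets $S_i\in\mathscr S$ and points $z_j$. Lovász, Spencer and Vesztergombi (1986) proved that $d_k\le2\operatorname{disc}(k)$.

Conversely, Matoušek (2013) bounded the discrepancy of $m'$ sets on $m$ points by $C\log(mm')\sqrt{\log m}\,\max_{k\le m}d_k$. A VČ class has polynomially many traces on $m$ points, so
$$a=\limsup_{k\to\infty}\frac{\log(1+d_k)}{\log k}.\tag{4.1}$$

We shall also use the following consequence of the Cauchy–Binet formula. If a matrix has singular values $s_1\ge s_2\ge\cdots$, then
$$(s_1\cdots s_k)^2\le\text{the sum of the squares of its }k\times k\text{ minors}.\tag{4.2}$$

EXAMPLE. Take the disjoint union, over primes $p$, of the line systems of generalized hexagons of order $(p,p)$ [see Brouwer, Cohen and Neumaier (1989)]. The incidence graph has girth 12. The class is therefore VČ, and every $k\times k$ incidence matrix has $O(k^{6/5})$ nonzero entries. Hadamard's inequality gives $d_k=O(k^{1/10})$.

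Each hexagon has about $p^5$ points and as many lines. Its nonzero singular values are $p+1$, which is simple, $\sqrt{3p}$ and $\sqrt p$. Summing their squares shows that the rank is of order $p^5$. By (4.2) and (4.1), $a=1/10$, and so $\beta(a)=7/50$.

**DEFINITION 3.** The pair $(\mathscr S,P)$ has *property $R(\alpha)$* if there is a constant $C$ such that the following holds. For every finite $\mathscr T\subset\mathscr S$ and every integer $m\ge1$, there are a measurable map $v$ into a Euclidean unit ball and vectors $u_S$ with
$$|u_S|\le Cm^\alpha,\qquad\|\mathbb 1_S-\langle u_S,v\rangle\|_{L^2(P)}\le Cm^{\alpha-1/2}\qquad(S\in\mathscr T).$$

By projecting onto the span of the $u_S$, we may take the dimension to be at most $|\mathscr T|$. This property is an approximate form of the factorizations used in discrepancy theory by Matoušek, Nikolov and Talwar (2020).

**LEMMA 7.** *Property $R(\alpha)$ holds for every $P$ and every $\alpha>a$. In the setting of Corollary 2(ii), it holds for every $\alpha>\frac12-\frac1{2d}$.*

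PROOF. Fix $a<\alpha'<\min(\alpha,\frac12)$. Passing to the cells of $\mathscr T$, we may assume that the sample space is finite. Put $f(x)=(\mathbb 1_S(x))_{S\in\mathscr T}$.

Consider pairs $(M,b)$, where $M$ is a symmetric matrix and $b$ is a map into $\mathbb R^{\mathscr T}$ with $b(x)b(x)^T\preceq M$ for all $x$. These pairs form a convex set, on which each function
$$\Phi_S(M,b)=M_{SS}+m\|\mathbb 1_S-b_S\|_{L^2(P)}^2$$
is convex. It suffices to find a pair with $\max_S\Phi_S\le Cm^{2\alpha}$. Indeed, we can then write $b=M^{1/2}v$ with $|v|\le1$, and take the rows of $M^{1/2}$ as the $u_S$.

By separation, it is enough to achieve $\sum_SQ_S\Phi_S\le Cm^{2\alpha}$ for each probability $Q$ on $\mathscr T$. Averaging $Q$ with the uniform law costs a factor 2, so we may assume that $Q$ has full support.

Let $s_k$ be the singular values of the matrix $(\sqrt{Q_S}\,\mathbb 1_S(x)\sqrt{P(x)})$. By (4.2), $s_k^{2k}\le d_k^{2k}/(k!)^2$. Hence $s_k\le Ck^{\alpha'-1}$, with $C$ independent of $P$, $Q$ and $\mathscr T$. Let $e_k$ be corresponding orthonormal vectors of $L^2(Q)$, so that $E\langle f,e_k\rangle_Q^2=s_k^2$. Omitting zero singular values, set
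$$b=\sum_{k\le m}\langle f,e_k\rangle_Q\,e_k,\qquad w=\sum_{k\le m}\frac{\langle f,e_k\rangle_Q^2}{s_k},\qquad s=\sum_{k\le m}s_k=Ew.$$
The event $\{w\le2s\}$ has probability at least $1/2$. On it, the Cauchy–Schwarz inequality gives $bb^T\preceq M:=2s\sum_{k\le m}s_ke_ke_k^T$. Furthermore,
$$\sum_SQ_SM_{SS}=2s^2\le Cm^{2\alpha'},\qquad mE|f-b|_Q^2=m\sum_{k>m}s_k^2\le Cm^{2\alpha'}.$$

Keep this $b$ on $\{w\le2s\}$, and repeat the argument with $P$ conditioned on the remaining points. After at most $\lceil\log_2m\rceil$ rounds, the remaining mass is at most $1/m$. Put $b=0$ there, and add the matrices $M$ from all rounds. The resulting pair satisfies $\sum_SQ_S\Phi_S\le Cm^{2\alpha'}\log(2m)$. This proves the first assertion.

For the second, let $l\ge0$ be minimal with $2^{ld}\ge m$. Let $v$ list the indicators of the dyadic cubes of side at least $2^{-l}$, divided by $\sqrt{l+1}$. Approximate $S$ by the union of the maximal such cubes contained in it.

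The parent of each maximal cube, when it exists, meets $\partial S$. The Minkowski condition therefore bounds the number of these cubes by $C2^{l(d-1)}$. It also bounds the uncovered measure by $C2^{-l}$. This gives $R(\alpha)$. □

PROOF OF THEOREM 1. We show that if $R(\alpha)$ holds for all $\alpha>\alpha_0\ge0$, then some non-anticipating coupling has $\mathbf e\le\beta(\alpha_0)$ almost surely. Fix $\alpha>\alpha_0$ and a small $\varepsilon>0$. First consider a block of $n=2^J$ observations.

*Reduction to a finite class.* By Dudley (1978), there is $\mathscr T\subset\mathscr S$, of size polynomial in $n$, such that each $S$ has an $S'\in\mathscr T$ with $P(S\triangle S')\le1/n$.

Take the supremum, over the functions $\mathbb 1_S-\mathbb 1_{S'}$, of the absolute centered sum of $n$ observations. Its expectation is $O(\log n)$, by the maximal inequality for bounded VČ classes with variance at most $1/n$ [Giné and Guillou (2001), Proposition 2.1]. Dudley's entropy integral gives the same bound for a sum of $n$ bridges.

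Both suprema are submartingales in the number of summands. By Doob's inequality, they stay below $n^\varepsilon$ throughout the block, except with probability $O(n^{-\varepsilon}\log n)$.

*Coupling on the finite class.* For $m=1,2,4,\dots,n$, let $f_{S,m}=\langle u_{S,m},v^{(m)}\rangle$ be given by $R(\alpha)$. Put $f_{S,1/2}=0$ and
$$v=\frac1{2\sqrt{J+1}}\bigoplus_m\big(v^{(m)}-Pv^{(m)}\big).$$
After centering, $f_{S,m}-f_{S,m/2}$ has the form $\langle u,v\rangle$, with
$$|u|^2+m\langle u,\Gamma u\rangle\le C(J+1)m^{2\alpha}.$$

Apply Theorem 3 to the vectors $v(x_i)$ and to this polynomial family of vectors $u$. Then draw $B_i$, using a fresh seed, from the conditional law of a bridge given that its values on the coordinates of $v$ are $Y_i$. The $B_i$ are independent and non-anticipating.

Summing over $m$, the error on the functions $f_{S,n}$ is at most
$$n^{3\varepsilon}\max_{1\le m\le n}m^\alpha\sigma(n,m)\le n^{\beta(\alpha)+3\varepsilon},$$
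except with probability $n^{-\varepsilon/5}$. Indeed, the maximum over real $m$ is attained at $m=n^{2/5}$ or at $m=n$.

The remainder $\mathbb 1_S-f_{S,n}$ is bounded by $Cn^\alpha$ and has variance at most $Cn^{2\alpha-1}$. Bernstein's inequality and the Gaussian tail bound show that it contributes $O(n^\alpha\log n)$. This holds simultaneously for all $S\in\mathscr T$ and all times in the block, except with probability $1/n$.

*Joining the blocks.* We have shown the following. For every $\eta>0$ and all large $J$, a block of length $2^J$ admits a non-anticipating coupling whose maximal error is at most $2^{J(\beta(\alpha_0)+\eta)}$, except with probability $J^{-2}$.

Use these couplings independently on the blocks $(2^J,2^{J+1}]$, letting $\eta$ decrease to zero slowly enough. The Borel–Cantelli lemma and summation over the blocks give $\mathbf e\le\beta(\alpha_0)$. By Lemma 7 we may take $\alpha_0=a$. □

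The same argument with $\alpha_0=\frac12-\frac1{2d}\ge\frac14$ proves Corollary 2. Corollary 1 follows from $a=0$ and Theorem 2(i).

## 5. Lower bounds.

PROOF OF THEOREM 4. We form two statistics. One has a large mean because the counts are skewed. The other is a centered martingale in the filtration of the bridges. An algebraic identity shows that the two are close whenever the coupling error is small.

Put
$$N=np,\qquad h=\lceil n^\varepsilon s^4/p\rceil,\qquad\theta=hp,\qquad\lambda=n^{-\varepsilon}s^{-2}.$$
Then $n^\varepsilon s^4\le\theta\le2n^\varepsilon s^4$. The hypothesis reads
$$s^6\le n^{-6\varepsilon}N,\qquad s^{10}\le n^{-10\varepsilon}Nm.\tag{5.1}$$
Take $W=\lfloor n/h\rfloor$ consecutive windows of length $h$, indexed by $0\le w<W$. For large $n$, we have $N/2\le W\theta\le N$.

Let $\xi_w,\eta_w\in\mathbb R^m$ be the increments, over window $w$, of the centered counts and of the Gaussian sums. Both have covariance $\theta(I-p\mathbf 1\mathbf 1^T)\preceq\theta I$. Put $z_w=Z_{wh}$ and
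$$\zeta_w=\xi_w-\eta_w=z_{w+1}-z_w.$$

Products of vectors are taken coordinatewise, and $[\,\cdot\,]$ denotes the average of the coordinates. With $\vartheta=\theta(1-p)$, let
$$\varphi(y)=y^3-3\vartheta y,\qquad\psi(y)=y^2-\vartheta.$$
Set $V_0=0$ and $V_{w+1}=(1-\lambda)V_w+\psi(\eta_w)$. The $\eta_w$ are independent, so $E|V_w|_m^2\le2\theta^2/\lambda$. Define
$$\Psi=\sum_{w<W}\big[\varphi(\xi_w)+3z_w\psi(\xi_w)+3V_w\xi_w\big],\qquad\Psi'=\sum_{w<W}\big[\varphi(\eta_w)+3V_w\eta_w\big].$$
Let $\mathscr E=\{\max_{k\le n}|Z_k|_m\le s\}$.

*Control of $\Psi'$.* Its terms are martingale differences in the filtration of the bridges. The covariance of two distinct coordinates of $\varphi(\eta_w)$ is $6(-\theta p)^3<0$. Hence $\operatorname{Var}[\varphi(\eta_w)]\le6\theta^3/m$. Also,
$$E[V_w\eta_w]^2\le\frac\theta mE|V_w|_m^2\le\frac{2\theta^3}{\lambda m}.$$
By (5.1),
$$E\Psi'^2\le\frac{CN\theta^2}{\lambda m}\le\frac{CNn^{3\varepsilon}s^{10}}m=o(N^2).$$

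*Control of $\Psi$.* Replace $z_w$ by $z_w\mathbb 1\{|z_w|_m\le s\}$. This does not change $\Psi$ on $\mathscr E$.

By non-anticipation, $\xi_w$ is independent of all observations and bridges before window $w$. Given these, the $w$th term therefore has mean $\theta(1-p)(1-2p)$. The means add up to at least $cN$, where $c=c(p_0)>0$.

Removing one observation changes at most one count, and by one unit. The Efron–Stein inequality and the fourth moment of the binomial law give
$$\operatorname{Var}[\varphi(\xi_w)]\le Cm^{-2}\,h\,mp\,\theta^2=C\theta^3/m.$$
The truncated middle term has second moment at most $Cs^2\theta^2$. The last term is bounded as for $\Psi'$. The martingale part of the truncated sum thus has variance at most
$$\frac{CN\theta^2}{\lambda m}+CNs^2\theta=o(N^2).$$
Consequently, outside an event of probability $o(1)$,
$$\Psi-\Psi'\ge cN/2\quad\text{on }\mathscr E.\tag{5.2}$$

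*Control of the difference.* Dropping the index $w$ from $\xi$, $\eta$ and $\zeta$, we have
$$\varphi(\xi)-\varphi(\eta)=3\psi(\eta)\zeta+(\xi+2\eta)\zeta^2,\qquad\psi(\xi)-\psi(\eta)=(\xi+\eta)\zeta,$$
$$\psi(\eta)z_{w+1}+V_w\zeta=V_{w+1}z_{w+1}-V_wz_w+\lambda V_wz_{w+1}.$$
Summing over the windows gives
$$\Psi-\Psi'=3[V_Wz_W]+\sum_{w<W}\big[3\lambda V_wz_{w+1}+(\xi_w+2\eta_w)\zeta_w^2+3(\xi_w+\eta_w)z_w\zeta_w\big].$$

Note that $\theta\ge n^\varepsilon$ and $m\le1/p\le n$. By Bernstein's inequality and the Gaussian tail bound, all coordinates of all $\xi_w,\eta_w$ are at most $\sqrt\theta\log n$ in absolute value, with probability $1-o(1)$. On this event and on $\mathscr E$,
$$|\Psi-\Psi'|\le3s|V_W|_m+3\lambda s\sum_{w<W}|V_w|_m+CWs^2\sqrt\theta\log n.$$
The expectation of the right side is at most
$$C\big(n^{3\varepsilon/2}s^6+Nn^{-\varepsilon/2}\log n\big)=o(N).$$
Markov's inequality and (5.2) now give $\Pr(\mathscr E)=o(1)$. All the estimates are uniform in the stated parameters. □

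PROOF OF THEOREM 2. We use the following observation. Suppose that, along a sequence $n\to\infty$, we have $\max_{j\le n}D_j\ge n^b$ with probability tending to 1, where $b>0$. Then this happens infinitely often almost surely, and so $\mathbf e\ge b$.

For (i), apply Theorem 4 with $m=1$ and $s=n^{1/10-2\varepsilon}$, to $S$ or to its complement.

When $a=0$, part (ii) follows from (i). Give masses $1/3$ and $2/3$ to two points separated by a set of $\mathscr S$.

Now let $a>0$. Identify points that belong to the same sets of $\mathscr S$, so that singletons are measurable. Bridges can be extended to countably many singletons by conditional sampling, and this preserves non-anticipation.

*A finite configuration.* Let $F$ be a given finite set of points. By (4.1), there are arbitrarily large $k$ with
$$d_k=\max_{j\le k}d_j=k^{a+o(1)}.$$
Take a $k\times k$ incidence matrix $\mathsf A$ attaining $d_k$, with row sets $S_1,\dots,S_k$ and singular values $s_i$.

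By (4.2), $s_1\cdots s_j\le2^kd_k^j$ for each $j$, whereas $s_1\cdots s_k=d_k^k$. Taking $j=\lfloor k/2\rfloor$ gives $s_{j+1}\ge d_k/4$.

Let $\mathsf P$ be the projection onto the orthogonal complement of the vectors $(\mathbb 1_{S_i}(x))_{i\le k}$, $x\in F$. For large $k$, the matrix $\mathsf{PA}$ still has at least $k/3$ singular values that are at least $d_k/4$. Thus $|\mathsf{PA}z|\ge\frac14d_k|\mathsf Ez|$ for some orthogonal projection $\mathsf E$ of rank $t\ge k/3$.

We apply restricted invertibility in the form of Spielman and Srivastava (2012). It provides $m=\lfloor t/4\rfloor$ coordinates such that $|\mathsf Ez|^2\ge\frac t{4k}|z|^2$ for all $z$ supported on them. Let $F'$ be the corresponding set of points. It is disjoint from $F$, because $\mathsf P$ annihilates the columns of $F$. Every signed measure $z$ on $F\cup F'$ then satisfies
$$\Big(\frac1k\sum_{i\le k}z(S_i)^2\Big)^{1/2}\ge c\,d_k\Big(\frac1m\sum_{x\in F'}z(\{x\})^2\Big)^{1/2},\tag{5.3}$$
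with an absolute constant $c>0$.

*The law.* Start with a singleton $F_0$ and with $n_0=1$. At stage $l\ge1$, let $\gamma=5/2$ if $a\le1/6$, and $\gamma=1+1/l$ otherwise. Choose $0<\varepsilon\le1/l$ with $2\varepsilon\gamma<(\gamma-1)/6$.

Apply the preceding construction to $F=F_0\cup\dots\cup F_{l-1}$, with a large $k$, and put $F_l=F'$. Set
$$p=\frac{4^{-l}}{n_{l-1}m},\qquad n_l=\lceil m^\gamma\rceil,\qquad s=m^{(\gamma-1)/6}n_l^{-2\varepsilon}.$$
Give each point of $F_l$ mass $p$. After all stages, give the remaining mass to $F_0$.

Since $(\gamma-1)/6\le\gamma/10$, Theorem 4 applies to the points of $F_l$ when $k$ is large. Its bound does not depend on the later stages. We take $k$ so large that this bound is at most $1/l$, that $n_l>\max(n_{l-1},1/p)$, and that
$$c\,d_ks-1\ge n_l^{\beta(a)-4/l}.$$
The last requirement can be met because $\big(a+(\gamma-1)/6\big)/\gamma\ge\beta(a)-1/l$.

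The points of later stages have total mass at most $4^{-l}/n_l$. Consider their contribution to the errors on $S_1,\dots,S_k$. By Doob's $L^2$ inequality, its root mean square stays below 1 up to time $n_l$, except with probability $C4^{-l}$.

Apply (5.3) to the error carried by $F_0\cup\dots\cup F_l$. For every non-anticipating coupling we obtain
$$\Pr\Big(\max_{j\le n_l}D_j\ge n_l^{\beta(a)-4/l}\Big)\ge1-1/l-C4^{-l}.$$
This proves that $\mathbf e\ge\beta(a)$ almost surely.

*Arbitrary couplings.* At stage $l$, consider the time $j=\lceil1/p\rceil\le n_l$. By taking $k$ larger if necessary, we may assume that $d_k\ge j^{a-1/l}$.

The counts on $F_l$ are integers. The Gaussian sums on $F_l$ have the law of $\sqrt{jp}\,(g_x-t'\bar g)$. Here the $g_x$ are independent standard normal variables, $\bar g$ is their average, and $t'=1-\sqrt{1-mp}$.

As $l\to\infty$, we have $jp\to1$, and $\bar g\to0$ in probability. By the law of large numbers, with probability tending to 1, a fixed positive fraction of these Gaussian sums lie at distance at least $1/4$ from $\mathbb Z-jp$. By (5.3), $D_j\ge c'd_k-1$ with probability tending to 1, for any coupling. Hence $\mathbf e\ge a$ almost surely. □
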